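# The Anisotropy of the Isotropic Gradient MRF Model with Finitely Many Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the isotropic gradient MRF model of Nasihatkon and Hartley on the square lattice, and ask how close to rotation invariance it can come with $M$ labels. The *anisotropy* is the largest relative variation, over all directions, of the least energy per unit length of a long straight edge, with no data term. For the ordered labels $0,\dots,M-1$ and an edge between the two extreme labels, we prove that the anisotropy is $(\frac1{12}+o(1))\frac{\log M}{M}$. For each fixed irrational slope we also find the exact lower and upper limits of the error on this scale, in terms of the irrationality exponent of the slope. We then show that no metric or semi-metric on $M$ labels brings the anisotropy of any pair of labels below $c/M$. Unevenly spaced labels attain this order for the extreme pair.

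## I. INTRODUCTION

A regularizer on a pixel lattice should ideally charge an edge the same amount in every direction. With this aim, Nasihatkon and Hartley [1] use the energy

$$E(\mathbf x)=\frac14\sum_{(i,j,k)}\sqrt{d(x_i,x_j)^2+d(x_i,x_k)^2},\tag{1}$$

where $j$ is a horizontal neighbour of $i$, $k$ is a vertical neighbour of $i$, and the factor $\frac14$ is a normalization. Here $d$ is a semi-metric on the label set $\mathcal L$: it is symmetric, nonnegative, and zero exactly on the diagonal. The main case is that of *ordered labels*, where $\mathcal L=\{0,\dots,M-1\}$ and $d(x,y)=|x-y|$. Then (1) is a discrete Total Variation [2].

The energy is minimized by move algorithms [3]. An update policy offers each label $y$ two choices $y^0,y^1$, one of which is $y$. By [1, Theorem 1 and Proposition 1], the binary move is submodular for all labelings if and only if

$$\big(d(x,y^1)-d(x,y^0)\big)\big(d(x,z^1)-d(x,z^0)\big)\ge0\quad\text{for all }x,y,z\in\mathcal L.\tag{2}$$

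The isotropy of (1) is examined in [1] at two extremes. It is exact on real-valued linear ramps, while the cost of a binary staircase varies with direction by a factor of about $\sqrt6/2$. This leaves open how fast the error decays with $M$, and how much a better choice of $d$ could gain. We answer both questions.

For real-valued images, finite-difference energies of this type converge to the Euclidean Total Variation (see [4]). Finite-range binary energies instead have anisotropic limits, as shown for submodular potentials in [5] and for periodic pairwise systems in [6]. Known remedies enlarge the neighbourhood [7] or couple two meshes. The latter is done by Schiemann and Manns [8], who point out that the usual convergence proofs require non-integer values. Grey levels are also known to help in locating and measuring a given digitized boundary [9], [10]. Those results concern estimators, not the minimum of an energy. We know of no published rate in $M$ for the edge cost of (1).

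Our proofs use some classical tools: lattice point counts in right triangles and the related sawtooth sums [11], [12], and dual potentials for monotone transport on the line [13].

We first define the cost of an edge for a general label set. We then find its asymptotics for ordered labels (Theorems 1 and 2). Finally, we determine the best order of anisotropy that any set of $M$ labels can give to a pair of its labels (Theorems 3 and 4).

## II. MOTIVATION

This section is informal and is not used in the proofs.

### A. Ordered Labels

A ramp with integer gradient $(p,q)$ is charged exactly. An edge can therefore be made cheap by spreading it into a ramp whose gradient is nearly normal to it. For most directions this requires a long vector $(p,q)$.

On both sides of the edge the gradient is zero, and it can only change by integers. A unit change at magnitude $s$ wastes energy of order $1/s$. The total waste is thus a harmonic sum, whose length depends on how well the slope is approximated by fractions.

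### B. General Labels

The harmonic sum arises at the two ends of the label range, so finer spacing there should remove it. A second obstacle remains. If an edge is close to diagonal, some diagonal lines of pixels cross it very slowly, and along them the label should change in tiny steps. With only $M$ labels, much of the change must occur in steps of relative size at least about $1/M$.

## III. THE GENERAL EDGE COST

Throughout, $N=M-1$ and logarithms are natural. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. By the symmetries of the lattice we only consider edge angles $\theta\in[0,\pi/4]$.

Fix labels $A\ne B$ and integers $0\le m\le n$. An *$(n,m)$-edge* is a labeling $x$ of $\{0,\dots,n\}\times\mathbb Z$ with the following properties:

- $x(i,j)=A$ for all sufficiently negative $j$, and $x(i,j)=B$ for all sufficiently positive $j$.
- The two outer columns are sharp steps. That is, $x(0,j)=B$ for $j>0$, $x(n,j)=B$ for $j>-m$, and their other nodes have label $A$.

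All other labels are free. Let $\Gamma(n,m)$ be the infimum of (1), summed over the cliques in the strip, among $(n,m)$-edges.

**Lemma 1.** *The limit $f(t)=\lim_n\Gamma(n,\lfloor tn\rfloor)/n$ exists and is convex on $[0,1]$.*

*Proof:* Edges can be glued along their outer columns, so $\Gamma$ is subadditive. In particular $\Gamma(n,m)\le C_0n$, with $C_0$ depending on $d$. For $t\in\{0,1\}$ the limit exists by Fekete's lemma.

Let $0<t<1$, $0<\eta<1$ and $n_0>1/(\eta(1-t))$. Subtract $\lfloor(1-\eta)n/n_0\rfloor$ copies of $(n_0,\lfloor tn_0\rfloor)$ from $(n,\lfloor tn\rfloor)$. For large $n$ the remainder satisfies $0\le m'\le n'=\eta n+O(1)$. Hence the upper limit is at most $\Gamma(n_0,\lfloor tn_0\rfloor)/n_0+C_0\eta$, and the limit exists.

If $t=\lambda_0t_0+\lambda_1t_1$ is a convex combination, glue edges of slopes $t_i$ and widths $\lfloor(1-\eta)\lambda_in\rfloor$ to a remainder $\eta n(1,t)+O(1)$. Letting $n\to\infty$ and then $\eta\to0$ gives convexity. ∎

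**Definition 1.** The *edge cost* per unit length and the *anisotropy* of the pair $A,B$ are

$$\sigma(\theta)=\cos\theta\,f(\tan\theta),\qquad \mathcal A=\sup_\theta\frac{\sigma(\theta)}{\sigma(0)}-1 .$$

*a) Real labels:* Suppose $\mathcal L\subset\mathbb R$, $d(x,y)=|x-y|$ and $A<B$. Write

$$\alpha=\cos\theta,\quad\beta=\sin\theta,\quad\nu=(\beta,\alpha),\quad\tau=(\alpha,-\beta).$$

In a square cell, denote the label differences along the bottom and top sides by $a$ and $a+\delta$. Those along the left and right sides then have the form $b$ and $b+\delta$. The four cliques of the cell have the *corner gradients* $v\in\{a,a+\delta\}\times\{b,b+\delta\}$, whose mean is $P=(a+\frac\delta2,b+\frac\delta2)$.

The energy $W$ of the cell is the mean of $|v|$. Define its *excess* $X$ as the mean of $e(v)=|v|-\nu\cdot v\ge0$. For an $(n,m)$-edge, telescoping gives

$$\sum_{\rm cells}P=(B-A)(m,n),\qquad E=(B-A)\,\nu\cdot(m,n)+\sum_{\rm cells}X.\tag{3}$$

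Since $e(v)(|v|+\nu\cdot v)=(\tau\cdot v)^2$, we also have

$$H^2\le 2X\max|v|,\qquad\text{where } H=\sqrt{(\tau\cdot P)^2+\delta^2/4}.\tag{4}$$

Here $H^2$ is the mean of $(\tau\cdot v)^2$ over the corners.

*b) General labels:* Let $d^*\le d$ be the shortest-path metric of $d$, and let $D=d^*(A,B)$. The map

$$y\mapsto\min\{d^*(A,y)/D,\,1\}\tag{5}$$

turns an edge of energy $E$ into a real-valued edge from $0$ to $1$ of energy at most $E/D$. By (3), $\sigma(\theta)\ge D$. Horizontal layers following a shortest path give $\sigma(0)=D$. Thus $\mathcal A$ compares the most expensive direction with the cheapest.

## IV. ANISOTROPY WITH ORDERED LABELS

In this section $\mathcal L=\{0,\dots,N\}$, $A=0$ and $B=N$. We write $\sigma_N$ for the edge cost, so $\sigma_N(0)=N$. By truncation, any other pair of ordered labels has edge cost $\sigma_{|A-B|}$.

**Theorem 1.** *As $N\to\infty$,*

$$\sup_\theta\sigma_N(\theta)=N+\Big(\frac1{12}+o(1)\Big)\log N.$$

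*Hence the extreme pair of $M$ ordered labels has $\mathcal A\sim\frac{\log M}{12M}$.*

The *irrationality exponent* $\mu\in[2,\infty]$ of an irrational $t$ is the supremum of the $\mu'$ for which $|t-p/q|<q^{-\mu'}$ has infinitely many solutions.

**Theorem 2.** *Fix $\theta\in[0,\pi/4]$. If $\tan\theta$ is rational, then $\sigma_N(\theta)-N$ is bounded. If $\tan\theta$ is irrational with exponent $\mu$, then $\sigma_N(\theta)-N\to\infty$ and*

$$\liminf_{N\to\infty}\frac{\sigma_N(\theta)-N}{\log N}=\frac{\sin2\theta}{12}\cdot\frac1\mu,\qquad \limsup_{N\to\infty}\frac{\sigma_N(\theta)-N}{\log N}=\frac{\sin2\theta}{12}\Big(1-\frac1\mu\Big).$$

Almost every slope has $\mu=2$. So for almost every $\theta$ we get $\sigma_N(\theta)=N+(\frac{\sin2\theta}{24}+o(1))\log N$.

We need some notation. Let $Q(t,\varepsilon)\le\lceil1/\varepsilon\rceil$ be the least denominator of a fraction within $\varepsilon$ of $t$, and put $\varepsilon_N^\pm=N^{-1/2}(\log N)^{\pm1}$. Let $((u))=u-\lfloor u\rfloor-\frac12$ for $u\notin\mathbb Z$, and $((u))=0$ for $u\in\mathbb Z$. Its Fourier series is $-\sum_{k\ge1}\sin(2\pi ku)/(\pi k)$. Define $g(s)=\beta((\alpha s))-\alpha((\beta s))$. For almost every $s$,

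$$g(s)=\tau\cdot\big(\lfloor\beta s\rfloor+\tfrac12,\ \lfloor\alpha s\rfloor+\tfrac12\big).\tag{6}$$

### A. Construction of a Cheap Edge

**Proposition 1.** *Let $t=\tan\theta=p/q\in[0,1]$ be in lowest terms, with $6q^2\le N$. Then*

$$f(t)\le N\sqrt{1+t^2}+\tfrac13\sin\theta\,\log q+C.$$

*Proof:* The case $p=0$ is clear. Let $p\ge1$ and $r=\sqrt{p^2+q^2}$, so that $\nu=(p,q)/r$. Let $F_0(u)$ count the integers not exceeding $u$ of the form $kp+lq$ with $k,l\ge0$. Each such integer has a unique representation with $l<p$, and a unique one with $k<q$. Therefore

$$F_0(u)-F_0(u-p)=\#\{0\le l<p: lq\le u\},$$
$$F_0(u)-F_0(u-q)=\#\{0\le k<q: kp\le u\}.$$

Consider the labeling $F_0(pi+qj)$, and index each cell by the value $u$ of $pi+qj$ at its top right corner. For $u<0$ all corner gradients are zero, and for $u\ge pq$ they all equal $(p,q)$. These cells have no excess. For $0\le u<pq$ we have

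$$a=\lfloor u/q\rfloor,\qquad b=\lfloor u/p\rfloor,\qquad\delta=1.$$

Call the excess of this cell $X_u$.

For $u\ge pq$ we have $F_0(u)=u+c_0$, with an integer $c_0\le1$. Put $U=N-2c_0$ and define

$$F(u)=F_0(u)\ \text{ for }u\le U-pq,\qquad F(u)=N-F_0(U-u)\ \text{ for }u\ge pq.$$

The two formulas agree on their overlap, which has length at least $p+q$. Hence $F$ is nondecreasing from $0$ to $N$, and every cell of $x(i,j)=F(pi+qj)$ is described by a single formula. The second formula gives the same corner gradients as the first, in reflected cells.

In $q$ consecutive columns of cells, each index $u$ occurs once. Restrict $x$ to a strip whose width is a multiple of $q$. Making the outer columns sharp costs an amount bounded independently of the width. So (3) gives

$$f(t)-N\sqrt{1+t^2}\le\frac2q\sum_{u=0}^{pq-1}X_u=2\beta\int_0^rX_{\lfloor spq/r\rfloor}\,ds.\tag{7}$$

The cell in the integrand has $a=\lfloor\beta s\rfloor$ and $b=\lfloor\alpha s\rfloor$, so its corner gradients are within $\sqrt2$ of $s\nu$. Its excess is bounded for $s\le3$. For $s\ge3$, (6) shows that it is at most $(g(s)^2+\frac14)/(2(s-\sqrt2))$. The integral in (7) is therefore at most

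$$C+\frac18\log r+\frac12\int_1^r\frac{g(s)^2}s\,ds.\tag{8}$$

For $\lambda,y,z>0$ we have

$$\int_0^\infty e^{-\lambda s}\sin(ys)\sin(zs)\,ds=\frac12\Big[\frac\lambda{\lambda^2+(y-z)^2}-\frac\lambda{\lambda^2+(y+z)^2}\Big]\ge0.$$

The Fourier series of $((\alpha s))$ and $((\beta s))$ converge in $L^2(e^{-\lambda s}ds)$, and all their coefficients have the same sign. Thus $\int_0^\infty e^{-\lambda s}((\alpha s))((\beta s))\,ds\ge0$. The function $((u))^2-\frac1{12}$ has a bounded primitive, so integration by parts gives

$$\int_0^\infty e^{-\lambda s}g(s)^2\,ds\le\frac1{12\lambda}+\frac C\beta.$$

For $s\ge1$ we have $1/s\le1/r+e^{-s}+\int_{1/r}^1e^{-\lambda s}d\lambda$. It follows that $\int_1^rg^2\,ds/s\le\frac1{12}\log r+C/\beta$. Hence (8) is at most $\frac16\log r+C/\beta$, and the result follows from (7). ∎

**Proposition 2.** *For large $N$ and all $\theta\in[0,\pi/4]$,*

$$\sigma_N(\theta)-N\le\frac{\sin2\theta}6\log\min\{\sqrt N,\ Q(\tan\theta,\varepsilon_N^-)\}+C.$$

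*Proof:* Let $R=\lfloor\sqrt{N/6}\rfloor$. Suppose $t=\tan\theta$ is a convex combination $\lambda_0t_0+\lambda_1t_1$ of fractions in $[0,1]$ with denominators $q_0,q_1\le R$ and $|t_1-t_0|\le3/R$. Since $N/R^2$ and $(\log R)/R$ are bounded, Lemma 1 and Proposition 1 give

$$\sigma_N(\theta)-N\le\tfrac16\sin2\theta\,(\lambda_0\log q_0+\lambda_1\log q_1)+C.$$

Consecutive multiples of $1/R$ give the bound with $\sqrt N$. This suffices if $Q=Q(t,\varepsilon_N^-)$ exceeds $R$.

Otherwise take $t_0\in[0,1]$ with denominator $Q$ within $\varepsilon_N^-$ of $t$. If $t_0=t$ we are done. If not, take for $t_1$ a multiple of $1/R$ on the other side of $t$, at a distance between $1/R$ and $2/R$. Then $\lambda_1\le R\varepsilon_N^-\le1/\log N$, so $\lambda_1\log q_1\le1$. If $[0,1]$ contains no such multiple, use the endpoint $0$ or $1$, for which $q_1=1$. ∎

### B. A Lower Bound on a Single Cell

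In this subsection and the next, $\theta\in(0,\pi/4]$ is fixed and constants may depend on it. We build functions of the horizontal and vertical differences whose increments are, up to a small error, at most the excess of any integer cell. For integers $k,l\ge0$ put

$$\varphi(k)=\alpha\beta\sum_{i=1}^k((i\alpha/\beta)),\qquad\psi(l)=\frac{1-\alpha\beta}4+\alpha\beta\sum_{j=1}^l((j\beta/\alpha)).$$

We have $\varphi(k)=o(k)$ and $\psi(l)=o(l)$. For irrational $\alpha/\beta$ this follows from Weyl's equidistribution theorem. For rational $\alpha/\beta$ the summands are periodic with mean zero.

**Lemma 2.** *For almost every $s\ge0$,*

$$\varphi(\lfloor\beta s\rfloor)+\psi(\lfloor\alpha s\rfloor)=\tfrac18+\tfrac12g(s)^2.\tag{9}$$

*For all integers $a,b\ge0$ and $\delta\ge1$, with $H$ as in (4),*

$$\Big|\sum_{i=0}^{\delta-1}\big(\varphi(a+i)+\psi(b+i)\big)\Big|\le\frac{H^2}2.\tag{10}$$

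*Proof:* Let $Z(y)$ count the integer pairs $i,j\ge0$ with $\alpha(i+\frac12)+\beta(j+\frac12)\le y$, giving weight $\frac12$ to cases of equality. It vanishes for $y<\rho$, where $\rho=(\alpha+\beta)/2$. We claim that

$$\varphi(k)+\psi(l)=R(h):=\tfrac18+\tfrac12h^2-\alpha\beta Z(|h|),\qquad h=\alpha(k+\tfrac12)-\beta(l+\tfrac12).\tag{11}$$

This holds for $k=l=0$. In passing from $k-1$ to $k$, the value of $h$ goes from $y-\alpha/2$ to $y+\alpha/2$, where $y=\alpha k-\beta(l+\frac12)$. For $y\ge0$, shifting the index $i$ shows that $Z(|h|)$ increases by the weighted number of $j\ge0$ with $\beta(j+\frac12)\le y$. That is,

$$Z(|y+\alpha/2|)-Z(|y-\alpha/2|)=y/\beta-((y/\beta+\tfrac12)).$$

Both sides are odd in $y$, so this holds for all $y$. Hence $R$ increases by $\alpha\beta((k\alpha/\beta))$, as does $\varphi$. The step in $l$ is symmetric, which proves (11). As $|g|<\rho$, (9) follows from (6).

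Next we bound $Z$. For $u=y-\rho>0$, the trapezoid rule for a convex function gives

$$\alpha\beta Z(y)\ge\alpha\sum_{i\ge0}(u-i\alpha)_+\ge\tfrac12u(u+\alpha)\ge\tfrac12y(y-\rho).$$

The resulting bound is trivial for $0\le y\le\rho$. In the other direction, at most $y/\alpha+\frac12$ values of $i$ contribute to $Z(y)$. The midpoint rule gives

$$\alpha\beta Z(y)\le\alpha\sum_{i\ge0}\big(y-\alpha(i+\tfrac12)\big)_++\frac{\alpha\beta}2\Big(\frac y\alpha+\frac12\Big)\le\frac{y^2}2+\frac{\rho y}2+\frac18.$$

Together with $Z\ge0$, these bounds yield

$$-\tfrac12\rho|h|\le R(h)\le\tfrac18+\tfrac12\min\{h^2,\rho|h|\}.\tag{12}$$

Since $\rho|h|\le h^2+\rho^2/4$, this proves (10) for $\delta=1$.

For $\delta\ge2$ let $h=\tau\cdot P$. The sum in (10) is $\sum_iR(h_i)$, where $h_i=h+(\alpha-\beta)(i-\frac{\delta-1}2)$ is nondecreasing in $i$. If exactly $j$ of the $h_i$ are negative, then $\sum|h_i|=(\delta-2j)h+(\alpha-\beta)j(\delta-j)$. Using $\rho^2\le\frac12$ and $\rho(\alpha-\beta)\le\frac12$, we get

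$$\frac\rho2\sum_i|h_i|\le\frac{h^2}2+\frac{(\delta-2j)^2}{16}+\frac{j(\delta-j)}4=\frac{h^2}2+\frac{\delta^2}{16}.$$

By (12), $\sum|R(h_i)|\le\frac\delta8+\frac{h^2}2+\frac{\delta^2}{16}\le\frac{H^2}2$. ∎

Let $\langle g^2\rangle$ be the mean value of $g^2$ on $[0,\infty)$, and put $\kappa(\theta)=\alpha\beta(\frac14+\langle g^2\rangle)$. By the Fourier series, $((\alpha s))((\beta s))$ has mean $0$ if $\tan\theta$ is irrational, and mean $1/(12pq)$ if $\tan\theta=p/q$ in lowest terms. In these two cases, respectively,

$$\kappa(\theta)=\frac{\sin2\theta}6,\qquad\kappa(\theta)=\frac{\sin2\theta}6\Big(1-\frac1{2(p^2+q^2)}\Big).\tag{13}$$

The next lemma inserts the weight $1/|v|$ that appears in (4).

**Lemma 3.** *For every small enough $\lambda>0$ and every $G\ge G_0(\theta,\lambda)$, there are functions $\Phi,\Psi:\mathbb Z\to[-2G,2G]$ with the following properties. The constants $C$ do not depend on $\lambda$ or $G$.*

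(i) *They vanish on the nonpositive integers, and take constant values $\Phi_\infty,\Psi_\infty$ from $2G$ on.*

(ii) *$2(\alpha\Phi_\infty+\beta\Psi_\infty)\ge(\kappa(\theta)-C\lambda)\log G$.*

(iii) *For $v\in\mathbb Z^2$ put $J(v)=v_2\Phi(v_1)+v_1\Psi(v_2)$ and $J_\infty(v)=v_2\Phi_\infty+v_1\Psi_\infty$. Then*
$$|J(v)-J_\infty(v)|\le C\big(|v|\log G+G|\tau\cdot v|\big).$$

(iv) *Let $G|\theta'-\theta|\le\lambda^2$. If a cell with integer labels has excess $X'$ for the angle $\theta'$, then*
$$\Delta:=\Phi(a+\delta)-\Phi(a)+\Psi(b+\delta)-\Psi(b)$$
*satisfies $|\Delta|\le(1+C\lambda)X'$.*

*Proof:* Put $s_k=(k+\frac12)/\beta$ and $s'_l=(l+\frac12)/\alpha$. Choose $K\ge2/\beta$ so that $|\varphi(k)|\le\lambda^2s_k$ whenever $s_k\ge K/4$, and $|\psi(l)|\le\lambda^2s'_l$ whenever $s'_l\ge K/4$. For $G\ge4K$ and $s>0$ let

$$w(s)=\frac1s\max\big\{0,\min\{1,\ s/K-1,\ 2-2s/G\}\big\}.$$

This function is supported in $[K,G]$, equals $1/s$ on $[2K,G/2]$, and satisfies $|w'|\le3/s^2$. Set $\tilde\varphi(k)=w(s_k)\varphi(k)$ and $\tilde\psi(l)=w(s'_l)\psi(l)$, extended by zero to negative arguments. Both are bounded in absolute value by $\lambda^2$. Define

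$$\Phi(a)=\sum_{k<a}\tilde\varphi(k),\qquad\Psi(b)=\sum_{l<b}\tilde\psi(l).$$

The stated range and (i) are immediate. If $s>0$ and $|s_k-s|\le s/2$, then

$$|\tilde\varphi(k)-w(s)\varphi(k)|\le C\lambda^2|s_k-s|/s.\tag{14}$$

Indeed, both terms vanish for $s<K/2$, and otherwise the bounds on $\varphi$ and $w'$ apply. The same estimate holds for $\tilde\psi$.

For (ii), let $I(s)=\tilde\varphi(\lfloor\beta s\rfloor)+\tilde\psi(\lfloor\alpha s\rfloor)$. Both summands are supported in $[K/2,2G]$. On that interval, (9) and (14) give, almost everywhere,

$$I(s)=w(s)\big(\tfrac18+\tfrac12g(s)^2\big)+O(\lambda^2/s).$$

In particular $\int|I|\le C\log G$. Now $\alpha\Phi_\infty+\beta\Psi_\infty=\alpha\beta\int I$, and $\int_1^Gg^2\,ds/s=(\langle g^2\rangle+o(1))\log G$ by partial integration. This proves (ii).

For (iii), write $v=s\nu+h\tau$, $\Phi^*=\Phi_\infty-\Phi(v_1)$ and $\Psi^*=\Psi_\infty-\Psi(v_2)$. Then

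$$J_\infty(v)-J(v)=s(\alpha\Phi^*+\beta\Psi^*)+h(\alpha\Psi^*-\beta\Phi^*).$$

The last term is $O(G|h|)$. In the first term,

$$\alpha\Phi^*+\beta\Psi^*=\alpha\beta\Big[\int_{v_1/\beta}^\infty\tilde\varphi(\lfloor\beta u\rfloor)\,du+\int_{v_2/\alpha}^\infty\tilde\psi(\lfloor\alpha u\rfloor)\,du\Big].$$

Both lower limits are $s+O(|h|)$. Moving them to $s$ gives $\alpha\beta\int_s^\infty I=O(\log G)$. The error in doing so is at most $C\min\{|h|,G\}$, and is zero unless $|s|\le2G+C|h|$. Its product with $|s|$ is thus $O(G|h|)$, which proves (iii).

For (iv), the case $\delta=0$ is trivial. Replacing $(a,b,\delta)$ by $(a+\delta,b+\delta,-\delta)$ preserves $|\Delta|$ and $X'$, so assume $\delta\ge1$. Let $H'$ be the quantity in (4) for $\theta'$. We have

$$1\le\delta\le2H,\qquad\max|v|\le|P|+2H,\qquad|H'-H|\le\lambda^2|P|/G.$$

If $H\ge\lambda|P|$, then $H'\ge H/2$ and $\max|v|\le3H/\lambda$. So (4) gives $X'\ge\lambda H/24$. For small $\lambda$ it follows that $|\Delta|\le2\lambda^2\delta\le4\lambda^2H\le X'$.

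If $H<\lambda|P|$, put $s=\nu\cdot P$, so that $|s|\ge(1-\lambda)|P|$. For $0\le i<\delta$, the points $s_{a+i}$ and $s'_{b+i}$ lie within $CH\le|s|/2$ of $s$. Hence $\Delta=0$ unless $0<s\le2G$. In that case $a,b\ge0$, and (10) and (14) give

$$|\Delta|\le w(s)\frac{H^2}2+\frac{C\lambda^2\delta H}s\le(1+C\lambda)\frac{H^2}{2s}.$$

Also $|H'-H|\le3\lambda^2\le\lambda H$ and $\max|v|\le(1+C\lambda)s$. Now (iv) follows from (4). ∎

### C. A Lower Bound on the Energy Function

The quantities $\Delta$ have opposite effects where the gradient rises and where it falls. We separate the two by a weight that depends on the label.

**Proposition 3.** *Fix $\theta\in(0,\pi/4]$. Let $\theta_N\in[0,\pi/4]$ and $G_N\to\infty$ satisfy $G_N|\theta_N-\theta|\to0$ and $G_N=o\big(Q(\tan\theta_N,\varepsilon_N^+)\big)$. Then*

$$\sigma_N(\theta_N)-N\ge(\kappa(\theta)-o(1))\log G_N.$$

*Proof:* Fix a small $\lambda$ and take $N$ large. Apply Lemma 3 with $G=G_N$ and $\theta'=\theta_N$. In this proof $e$ and $X$ refer to the angle $\theta_N$. Write $\varepsilon=\varepsilon_N^+$, and note that $G\le1/\varepsilon$.

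We first show that every $v\in\mathbb Z^2$ satisfies

$$|J(v)-J_\infty(v)|\le\frac{CN}{\log N}\,e(v).\tag{15}$$

Let $v\ne0$ make an angle $\omega$ with $(\sin\theta_N,\cos\theta_N)$. If $\omega\le\varepsilon/5$, then $v_2>0$ and $|v_1/v_2-\tan\theta_N|\le\varepsilon$. So $v_2\ge Q(\tan\theta_N,\varepsilon)$ and $v_1\ge cv_2$. Both coordinates then exceed $2G$, and $J(v)=J_\infty(v)$.

If $\omega>\varepsilon/5$, we use $|\tau\cdot v|\le|v|(\omega+1/G)$ and $e(v)\ge c|v|\omega^2$. By (iii),

$$|J(v)-J_\infty(v)|\le C|v|(\log G+G\omega)\le C\Big(\frac{\log G}{\varepsilon^2}+\frac G\varepsilon\Big)e(v).$$

This gives (15).

Now take any $(n,m)$-edge, and let $\chi(y)=1-2y/N\in[-1,1]$. In a cell, let $y_-$ and $y_+$ be the mean labels of the bottom and top sides, and let $\bar x$ be the mean of all four labels. Since $y_+-y_-=P_2$,

$$\chi(y_+)\Phi(a+\delta)-\chi(y_-)\Phi(a)=\chi(\bar x)\big(\Phi(a+\delta)-\Phi(a)\big)-\frac{P_2}N\big(\Phi(a)+\Phi(a+\delta)\big).$$

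The left side sums to zero along each column of cells. The corresponding expression for $\Psi$ sums to zero along each row, because a vertical side in an outer column has either difference $0$ or mean label $N/2$. Adding the two identities gives

$$\sum_{\rm cells}\chi(\bar x)\,\Delta=\frac2N\sum_{\rm cells}\frac14\sum_{\text{corners}}J(v).$$

We bound the left side by (iv). On the right side we use (15), the linearity of $J_\infty$, and (3). This yields

$$\Big(1+C\lambda+\frac C{\log N}\Big)\sum_{\rm cells}X\ge2(n\Phi_\infty+m\Psi_\infty).$$

Take $m=\lfloor n\tan\theta_N\rfloor$ and the infimum over edges, multiply by $\cos\theta_N/n$, and let $n\to\infty$. By (3), the normalized sum of excesses tends to $\sigma_N(\theta_N)-N$. The right side tends to $2(\alpha\Phi_\infty+\beta\Psi_\infty)+O(G|\theta_N-\theta|)$. The result follows from (ii), since $\lambda$ is arbitrary. ∎

### D. Proofs of the Theorems

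*Proof of Theorem 1:* Proposition 2 gives $\sigma_N(\theta)\le N+\frac1{12}\log N+C$ for all $\theta$.

For the lower bound, fix $q\ge2$ and let $\tan\theta=(q-1)/q$. Put $\tan\theta_N=\tan\theta-2\varepsilon_N^+$. A fraction within $\varepsilon_N^+$ of $\tan\theta_N$ differs from $\tan\theta$ by a nonzero amount of at most $3\varepsilon_N^+$. Its denominator is therefore at least $1/(3q\varepsilon_N^+)$. Proposition 3 applies with $G_N=\sqrt N/\log^2N$, and gives

$$\sup_{\theta'}\sigma_N(\theta')-N\ge\big(\tfrac12\kappa(\theta)-o(1)\big)\log N.$$

By (13), $\kappa(\theta)\to\frac16$ as $q\to\infty$. ∎

*Proof of Theorem 2:* The rational case follows from Proposition 1. Let $t=\tan\theta$ be irrational, so that $Q_N=Q(t,\varepsilon_N^+)\to\infty$. Apply Proposition 3 with $\theta_N=\theta$ and $G_N=Q_N/\log Q_N$. Together with Proposition 2, this gives

$$\Big(\frac{\sin2\theta}6-o(1)\Big)\log Q(t,\varepsilon_N^+)\le\sigma_N(\theta)-N\le\frac{\sin2\theta}6\log Q(t,\varepsilon_N^-)+C.$$

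The function $Q$ is monotone in $\varepsilon$, and $\log(1/\varepsilon_N^\pm)\sim\frac12\log N$. It thus suffices to show that $\log Q(t,\varepsilon)/\log(1/\varepsilon)$ has lower limit $1/\mu$ and upper limit $1-1/\mu$ as $\varepsilon\to0$.

Let $1<\mu'<\mu$. Infinitely many fractions have $\varepsilon:=|t-p/q|<q^{-\mu'}$, and for these $Q(t,\varepsilon)\le\varepsilon^{-1/\mu'}$. A fraction within $\varepsilon/2$ of $t$ is distinct from $p/q$ and within $2\varepsilon$ of it. So $Q(t,\varepsilon/2)\ge1/(2\varepsilon q)\ge\frac12\varepsilon^{1/\mu'-1}$.

The two opposite inequalities are trivial if $\mu=\infty$. Otherwise let $\mu'>\mu$, and let constants depend on $t$ and $\mu'$. Every fraction satisfies $|t-p/q|\ge cq^{-\mu'}$, so $Q(t,\varepsilon)\ge(c/\varepsilon)^{1/\mu'}$. By Dirichlet's theorem, for every positive integer $R$ there is a fraction with $q\le R$ and $|t-p/q|\le1/(qR)$. It must have $q^{\mu'-1}\ge cR$, so its error is at most $CR^{-\mu'/(\mu'-1)}$. Thus $Q(t,\varepsilon)\le C\varepsilon^{1/\mu'-1}$. Letting $\mu'\to\mu$ completes the proof. ∎

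## V. ANISOTROPY WITH GENERAL LABELS

The model (1) and the criterion (2) allow any semi-metric. We now determine how much this freedom can improve on Theorem 1.

### A. A Lower Bound for Every Semi-metric

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every semi-metric on $M\ge2$ labels, every pair of distinct labels has $\mathcal A\ge c/M$.*

*Proof:* By (5), it suffices to consider edges from $0$ to $1$ with at most $N+1$ real labels in $[0,1]$. Whatever the slope of the edge, we measure the excess with $\nu=(1,1)/\sqrt2$.

Let $z=|b-a|$ be the jump between the top left and bottom right nodes of a cell. Call the cell *large* if $z\ge1/(2N)$. We claim that in each column of cells,

$$\sum_{\rm large}z\le896\sqrt N\sum X.\tag{16}$$

Here $H^2=z^2/2+\delta^2/4$ and $\max|v|\le4W$, so (4) gives

$$z^2\le16WX,\qquad\delta^2\le32WX.\tag{17}$$

For $i=1,2$ we have $e(v)\ge(1-1/\sqrt2)|v|-v_i/\sqrt2$, and hence

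$$W\le(2+\sqrt2)X+(1+\sqrt2)P_i.\tag{18}$$

Let $\mathcal X$ and $\mathcal W$ be the sums of $X$ and $W$ over the column. As $P_2$ sums to $1$, (18) gives $\mathcal W\le4\mathcal X+3$.

If $\mathcal X>1/N$, then $\mathcal W\le7N\mathcal X$. By (17) and the Cauchy–Schwarz inequality, $\sum z\le4\sqrt{7N}\,\mathcal X$, which implies (16).

If $\mathcal X\le1/N$, then $\mathcal W\le7$. The horizontal difference is zero at both ends of the column and changes by $\delta$ in each cell. So every cell has

$$|P_1|\le\tfrac12\sum|\delta|\le\sqrt{8\mathcal W\mathcal X}\le8/\sqrt N.$$

By (18), $W\le28/\sqrt N$. A large cell then has $z\le2Nz^2\le896\sqrt N\,X$, and again (16) holds.

For each $k=1,\dots,n-m$, the diagonal path from $(0,k)$ to $(n,k-n)$ starts with label $1$ and ends with label $0$. It therefore jumps over every gap between consecutive labels. The gaps shorter than $1/(2N)$ have total length at most $\frac12$, so the large cells on the path have $\sum z\ge\frac12$. Different paths use different cells. From (3) and (16),

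$$E\ge\frac{n+m}{\sqrt2}+\frac{n-m}{1792\sqrt N}.$$

With $\xi=\sqrt2/(1792\sqrt N)$, this says that $\sigma(\frac\pi4-\eta)\ge\cos\eta+\xi\sin\eta$. Taking $\tan\eta=\xi$ gives $\mathcal A\ge\sqrt{1+\xi^2}-1\ge c/M$. ∎

### B. Graded Labels

For $\gamma>1$ let $\Lambda_\gamma(u)=\frac12(2u)^\gamma$ on $[0,\frac12]$ and $\Lambda_\gamma(u)=1-\Lambda_\gamma(1-u)$ on $[\frac12,1]$. Extend it by $0$ to the left and by $1$ to the right. Define the *graded labels*

$$\mathcal L_\gamma=\{\Lambda_\gamma(k/N):0\le k\le N\},\qquad d(x,y)=|x-y|.$$

They attain the order in Theorem 3. They also admit a short list of submodular moves, whereas alpha-beta swap uses $M(M-1)/2$ policies.

**Theorem 4.** *Let $1<\gamma\le2$. For the label set $\mathcal L_\gamma$:*

(i) *the pair $0,1$ has $\mathcal A\le C/((\gamma-1)M)$;*

(ii) *there is a list of at most $CM^\gamma$ submodular update policies in which every label is offered every other label.*

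*Proof:* For (i), put $u=\nu\cdot(i,j)/\sqrt N$ and

$$x(i,j)=\Lambda_\gamma\big(\lfloor N\Lambda_2(u)\rfloor/N\big).$$

This is a rounding of $\Lambda_\gamma(\Lambda_2(u))=\Lambda_{2\gamma}(u)$. It becomes an $(n,\lfloor n\tan\theta\rfloor)$-edge after changing $O(\sqrt N)$ nodes in the outer columns. By (3), it suffices to bound the excess of each column by $C/((\gamma-1)N)$.

For a cell, evaluate $u$ at its bottom left corner and put $\bar u=\min\{u,1-u\}$. A column has $O(1)$ nonconstant cells with $\bar u<10/\sqrt N$. In each of them, the labels are all within $C/N$ of $0$ or all within $C/N$ of $1$. These cells contribute at most $C/N$.

In any other cell, the rounding error is at most $C\bar u^{2\gamma-2}/N$. Also $\Lambda'_{2\gamma}(u)=2\gamma(2\bar u)^{2\gamma-1}$, and this derivative has Lipschitz constant at most $C\bar u^{2\gamma-2}$ over the cell. So each corner gradient is

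$$v=s\nu+O(\bar u^{2\gamma-2}/N),\qquad s=\Lambda'_{2\gamma}(u)/\sqrt N.$$

From $|v|\le(|v|^2+s^2)/(2s)$ we get

$$e(v)\le\frac{|v-s\nu|^2}{2s}\le C\bar u^{2\gamma-3}N^{-3/2}.$$

Along a column, $u$ advances in steps of $\alpha/\sqrt N$. The total excess of these cells is therefore at most $\frac CN\int_0^1u^{2\gamma-3}du\le C/((\gamma-1)N)$.

For (ii), fix a closed interval between two consecutive labels. Its length is at most $2/N$. Call a label $z\ne y$ a *partner* of $y$ if $(y+z)/2$ lies in this interval. The partners of $y$ lie in an interval of length at most $4/N$. Since $\Lambda_\gamma(u')-\Lambda_\gamma(u)\ge c(u'-u)^\gamma$ for $0\le u\le u'\le1$, each label has at most $CN^{1-1/\gamma}$ partners.

In the $k$th policy, a label $y$ with a $k$th partner $z$ gets $y^0=\min\{y,z\}$ and $y^1=\max\{y,z\}$. All other labels stay fixed. Every label $x$ lies weakly on one side of all the midpoints. Hence the numbers $|x-y^1|-|x-y^0|$ never have opposite signs, and (2) holds.

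Doing this for all $N$ intervals covers every ordered pair of labels with at most $CN^{2-1/\gamma}\le CM^\gamma$ policies. ∎

## VI. CONCLUSION

We studied the cost of long straight edges in the isotropic gradient model (1). For ordered labels and an edge between the extreme labels, the findings are as follows:

- The anisotropy is asymptotic to $\log M/(12M)$.
- The relative error in a fixed direction is $O(1/M)$ exactly when the slope is rational. For almost every direction it is asymptotic to $\sin2\theta\,\log M/(24M)$.

For general labels:

- No semi-metric gives any pair of labels an anisotropy of smaller order than $1/M$. Redesigning the labels can thus gain at most a logarithmic factor.
- Graded labels gain this factor for the extreme pair. For any fixed $\epsilon>0$, they can be chosen so that $O(M^{1+\epsilon})$ submodular policies cover all pairs of labels.

The constants in Theorems 3 and 4 do not match, and the best constant over all label sets remains open. We also do not know whether a single set of $M$ labels spanning $[0,1]$ can have absolute error $O(1/M)$ for all its pairs at once.

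## REFERENCES

[1] B. Nasihatkon and R. Hartley, "Move-based algorithms for the optimization of an isotropic gradient MRF model," in *Proc. DICTA*, 2012.

[2] L. I. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, vol. 60, pp. 259–268, 1992.

[3] Y. Boykov, O. Veksler, and R. Zabih, "Fast approximate energy minimization via graph cuts," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 23, no. 11, pp. 1222–1239, 2001.

[4] A. Chambolle and T. Pock, "Approximating the total variation with finite differences or finite elements," in *Handbook of Numerical Analysis*, vol. 22. Elsevier, 2021.

[5] A. Chambolle, A. Giacomini, and L. Lussardi, "Continuous limits of discrete perimeters," arXiv:0902.2313, 2009.

[6] A. Chambolle and L. Kreutz, "Crystallinity of the homogenized energy density of periodic lattice systems," arXiv:2106.08111, 2021.

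[7] Y. Boykov and V. Kolmogorov, "Computing geodesics and minimal surfaces via graph cuts," in *Proc. ICCV*, 2003.

[8] A. Schiemann and P. Manns, "Discretization of total variation in optimization with integrality constraints," arXiv:2403.08346, 2024.

[9] N. Kiryati and A. Bruckstein, "Gray levels can improve the performance of binary image digitizers," *CVGIP: Graphical Models and Image Processing*, vol. 53, no. 1, pp. 31–39, 1991.

[10] N. Sladoje and J. Lindblad, "High-precision boundary length estimation by utilizing gray-level information," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 31, no. 2, 2009.

[11] G. H. Hardy and J. E. Littlewood, "Some problems of Diophantine approximation: The lattice-points of a right-angled triangle," *Proc. London Math. Soc. (2)*, vol. 20, 1922.

[12] M. Beck and S. Robins, *Computing the Continuous Discretely*. Springer, 2007.

[13] C. Villani, *Topics in Optimal Transportation*. American Mathematical Society, 2003.
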